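# A Short Proof of Vocabulary-free Bounds for Discrete Diffusion: the triangle inequality replaces the adjoint equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete diffusion models generate token sequences by running a learned Markov chain backward in time. Kan et al. (2026) bounded their error in every integral probability metric, with coefficients that do not involve the vocabulary size under masked or uniform noise. That proof uses an adjoint equation, a regularity estimate for its solution, and a coupling of uniformized chains. We give a self-contained proof that needs none of these.

Besides Cauchy–Schwarz, it rests on three elementary facts: 1. stochastic matrices do not increase the $\ell^1$ norm; 2. $\log(1+u)$ lies below its cubic Taylor polynomial; and 3. the noised distribution dominates a multiple of the prior. The proof also removes the hypothesis that the learned score is pointwise close to the true one. It lowers the coefficient of the cubic correction from $2/3$ to $1/3$, which is optimal for general rates.

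## 1 Introduction

A discrete diffusion model corrupts data with a Markov chain and learns to undo the corruption (Austin et al., 2021; Campbell et al., 2022). In the continuous-time formulation, the learned object is the discrete score, a ratio of marginal probabilities (Meng et al., 2022; Lou et al., 2024). The usual noise either masks tokens or resamples them uniformly.

For language, a useful error bound must tolerate a very large vocabulary size $S$ and a prior concentrated on one state. The main theorem of Kan et al. (2026, Section 3.1) does both. It covers general rate matrices, two training losses, and all integral probability metrics (IPMs). Their proof is the only one of the full statement that we know. Table 1 compares it with ours.

**Table 1: Ingredients of the two proofs.**

| Task | Kan et al. (2026), Appendices D–F | This work |
|---|---|---|
| Propagating the error | Adjoint equation, duality identity, and Feynman–Kac formula or maximum principle | Triangle inequality over one time step |
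| Passing to score entropy | Local inequality, proved with three derivatives in each of two cases | Global inequality, proved with one derivative |
| Initialization error | Poisson clocks and synchronous coupling (uniform); separate computation (masked) | One entrywise inequality for both |
| Hypothesis for score entropy | $s/2\le\tilde s\le 3s/2$ | None |
| Cubic coefficient | $2/3$ | $1/3$ |

This paper makes two contributions.

- We give a **short proof of all five bounds** in the theorem. It is contained in Appendix B and invokes no earlier result on diffusion models.
- The same proof gives **a better constant under fewer hypotheses**.

The simplification comes from the following choices.

- We **estimate the norm of the error directly**. Test functions enter the theorem only through their range, so there is no need to evolve them in time.
- We use a **one-sided Taylor bound** that holds on the whole domain of the logarithm, so no remainder has to be controlled.
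- We treat masked and uniform noise as **one family** and read the initialization error off its transition kernel.

Each of these tools is classical. The weighted Cauchy–Schwarz step and the computation of exit and entrance rates are retained from Kan et al. Appendix A gives the attributions in full.

## 2 Problem Formulation

**Notation.** The state space is $\mathcal X=[S]^d$. Distributions are column vectors, and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1=\sum_{\mathbf x}(q(\mathbf x)-p(\mathbf x))_+$. A rate matrix has nonnegative off-diagonal entries and zero row sums, so its off-diagonal entries determine it.

**Forward Noising Process.** Given rate matrices $Q_t$, the forward marginals are the absolutely continuous solution of

$$\frac{dp_t}{dt}=Q_t^\top p_t\quad\text{for a.e. }t\in[0,T],\qquad p_0=p_{\rm data}.\tag{1}$$

The exit and entrance rates are $\mu^{\rm out}_t(\mathbf x)=\sum_{\mathbf y\ne\mathbf x}Q_t(\mathbf x,\mathbf y)$ and $\mu^{\rm in}_t(\mathbf x)=\sum_{\mathbf y\ne\mathbf x}Q_t(\mathbf y,\mathbf x)$.

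In the two standard models, the $d$ tokens evolve independently, each with rate matrix

$$Q^{\rm tok}_t=\beta(t)(\mathbf 1\pi^\top-I),\qquad\beta(t)\ge0,\tag{2}$$

and the prior is $p_{\rm base}=\pi^{\otimes d}$. For the *masked* rate, $\pi$ is the point mass at the mask token. For the *uniform* rate, $\pi$ is uniform on $[S]$. We write $\mathbf m$ for the all-mask sequence and $\|\beta\|_1=\int_0^T\beta(t)\,dt$. For a *general* rate, both $Q_t$ and $p_{\rm base}$ are arbitrary.

**Reverse Denoising Process.** The score is $s_t(\mathbf x)_{\mathbf y}=p_t(\mathbf y)/p_t(\mathbf x)$, set to $0$ when $p_t(\mathbf x)=0$. Its estimator $\tilde s$ is measurable and takes values in $[0,\infty)$. The exact and learned reverse rates are

$$Q^\leftarrow_t(\mathbf x,\mathbf y)=s_t(\mathbf x)_{\mathbf y}\,Q_t(\mathbf y,\mathbf x),\qquad\tilde Q^\leftarrow_t(\mathbf x,\mathbf y)=\tilde s_t(\mathbf x)_{\mathbf y}\,Q_t(\mathbf y,\mathbf x)\qquad(\mathbf x\ne\mathbf y).$$

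**Approximate Reverse Process.** The model's marginals are distributions $\tilde p_t$ that solve

$$-\frac{d\tilde p_t}{dt}=(\tilde Q^\leftarrow_t)^\top\tilde p_t\quad\text{for a.e. }t,\qquad\tilde p_T=p_{\rm base}.\tag{3}$$

A solution is understood to be continuous on $[0,T]$ and locally absolutely continuous on $(0,T)$. This allows the reverse rates to blow up as $t\downarrow0$, as they do under masking.

**Training Formulation.** All the losses are integrals against one measure $\nu$ on triples $(t,\mathbf x,\mathbf y)$, defined by

$$\int f\,d\nu=\int_0^T\sum_{\mathbf x}\sum_{\mathbf y\ne\mathbf x}p_t(\mathbf x)\,Q_t(\mathbf y,\mathbf x)\,f(t,\mathbf x,\mathbf y)\,dt.$$

The weighted score-matching loss, the score entropy loss, and the cubic correction of Kan et al. are

$$\mathcal L_{\rm WSM}=\frac12\int(s-\tilde s)^2\,d\nu,\qquad\mathcal L_{\rm SE}=\int\Big(s\log\frac s{\tilde s}+\tilde s-s\Big)d\nu,\qquad\mathcal L_3=\int\frac{|s-\tilde s|^3}{s^2}\,d\nu.$$

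We use the conventions $0\log0=0$, $0/0=0$, and $a/0=\infty$ for $a>0$.

**Integral Probability Metric.** For a class $\Psi$ of real functions on $\mathcal X$, put

$$\gamma_\Psi(p,q)=\sup_{\psi\in\Psi}\big|\mathbb E_p\psi-\mathbb E_q\psi\big|,\qquad C_\Psi=\frac12\sup_{\psi\in\Psi}\big(\max\psi-\min\psi\big).$$

Note that $C_\Psi\le\sup_{\psi\in\Psi}\|\psi\|_\infty$. A bound in which $C_\Psi$ or a loss is infinite is read as vacuous.

## 3 Main Results

The only hypothesis on the forward process is the following.

**Assumption 1 (Integrable Rates).** Every entry of $Q_t$ belongs to $L^1([0,T])$.

### 3.1 Main Theorem

**Theorem 3.1 (IPM Bounds).** *Under Assumption 1, every class $\Psi$ satisfies*

$$\gamma_\Psi(p_{\rm data},\tilde p_0)\le2C_\Psi\Big(\mathcal I+\sqrt{2\,\mathcal C\,\mathcal L}\Big),\tag{4}$$

*where $(\mathcal I,\mathcal C,\mathcal L)$ is any applicable row of Table 2.*

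**Table 2: The five bounds.**

| Case | Initialization error $\mathcal I$ | Coefficient $\mathcal C$ | Training error $\mathcal L$ |
|---|---|---|---|
| 1 (masked) | $de^{-\Vert\beta\Vert_1}$ | $d\int_0^T\beta(t)(1-p_t(\mathbf m))\,dt$ | $\mathcal L_{\rm SE}+\frac13\mathcal L_3$ |
| 2a (uniform) | $de^{-\Vert\beta\Vert_1}$ | $d\Vert\beta\Vert_1$ | $\mathcal L_{\rm SE}+\frac13\mathcal L_3$ |
| 2b (uniform) | $de^{-\Vert\beta\Vert_1}$ | $d\Vert\beta\Vert_1$ | $\mathcal L_{\rm WSM}$ |
| 3a (general) | $\mathrm{TV}(p_T,p_{\rm base})$ | $\int_0^T\mathbb E_{p_t}[\mu^{\rm out}_t]\,dt$ | $\mathcal L_{\rm SE}+\frac13\mathcal L_3$ |
| 3b (general) | $\mathrm{TV}(p_T,p_{\rm base})$ | $\int_0^T\mathbb E_{p_t}[\mu^{\rm in}_t]\,dt$ | $\mathcal L_{\rm WSM}$ |

Kan et al. state these bounds with $\frac23\mathcal L_3$. In Cases 1, 2a and 3a they also assume $s/2\le\tilde s\le3s/2$. Since $\mathcal L_3\ge0$, Theorem 3.1 contains their theorem.

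**Remark 3.2 (Constants for Common IPMs).** Our definition of $C_\Psi$ gives every constant that they tabulate.

1. Total variation, including its per-position and $k$-gram versions, uses functions with $\|\psi\|_\infty\le\frac12$, so $C_\Psi\le\frac12$. Kan et al. equivalently use the unit ball and halve the supremum.
2. The bounded Lipschitz metric has $\|\psi\|_\infty\le1$, so $C_\Psi\le1$.
3. For Wasserstein-1, a $1$-Lipschitz function varies by at most the diameter, so $C_\Psi\le\frac12\operatorname{diam}(\mathcal X)$. This is $d/2$ for the Hamming distance.
4. For maximum mean discrepancy with kernel $K$, we have $|\psi(\mathbf x)|=|\langle\psi,K(\mathbf x,\cdot)\rangle|\le\sqrt{K(\mathbf x,\mathbf x)}$, so $C_\Psi\le\sup_{\mathbf x}\sqrt{K(\mathbf x,\mathbf x)}$.

Taking $\Psi=\{\psi\}$ recovers their weak error bound for a single observable.

**Remark 3.3 (Sharpness).** In Case 3a, the factor $2$ under the square root cannot be lowered. With that factor fixed, neither can the coefficient $\frac13$. Appendix C shows this with a two-state chain.

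### 3.2 Total Variation Bound

The reverse dynamics enter the proof only through the next estimate.

**Lemma 3.4 (Stability).** *Under Assumption 1, for $0\le\delta<T$,*

$$\mathrm{TV}(p_\delta,\tilde p_\delta)\le\mathrm{TV}(p_T,p_{\rm base})+\int_{\{t\ge\delta\}}|s-\tilde s|\,d\nu.$$

### 3.3 Error Under Early Stopping

The early-stopping bound of Kan et al. follows with the same improvements.

**Corollary 3.5 (Early Stopping).** *Under Assumption 1, let $0<\delta<T$, and let $\mathcal L_\delta$ be the training error of Table 2 with time restricted to $[\delta,T]$. Then*

$$\gamma_\Psi(p_{\rm data},\tilde p_\delta)\le2C_\Psi\Big(\mathrm{TV}(p_0,p_\delta)+\mathcal I+\sqrt{2\,\mathcal C\,\mathcal L_\delta}\Big).$$

*For the masked and uniform rates, $\mathrm{TV}(p_0,p_\delta)\le d\int_0^\delta\beta(t)\,dt$.*

## 4 Conclusion

The vocabulary-size-independent IPM bounds can be proved directly on probability vectors. The learned chain never amplifies an existing error, so the final error is at most the initial error plus the integrated score error. Cauchy–Schwarz converts the latter into either training loss. Under masked and uniform noise, $S$ is absent from the coefficients because each token is refreshed at rate $\beta(t)$, however many values it can take.

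# Appendix

## A Related Work

**The Adjoint Proof.** Theorem 3.1 is due to Kan et al. (2026), apart from the two improvements noted after it. They adapt a duality argument of Mimikos-Stamatopoulos et al. (2024), and the inequality of Lemma 3.4 arises in the course of that argument. We keep their splitting of the error into a propagated part and a source term. We also keep their use of the cancellation identity (5) inside a weighted Cauchy–Schwarz inequality, and their reduction to a scalar inequality for the relative score error.

**Convergence Analysis in Total Variation.** Campbell et al. (2022) bound total variation by a worst-case rate error. Liang et al. (2026) analyze masked diffusion under a time-discretized form of the averaged error in Lemma 3.4. The version of that paper discussed by Kan et al. differentiates the total variation distance, so following this distance in time is not a new idea. The current version also has $S$-free bounds for the masked rate with a normalized denoiser. Li et al. (2026, Lemma 6) give a related estimate for discrete flows. These results do not give the general-rate bounds of Theorem 3.1.

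**Convergence Analysis on Path Space.** Another approach bounds the relative entropy of path measures (Chen and Ying, 2025; Ren et al., 2025; Conforti et al., 2025). Where Girsanov's formula applies, one can treat the prior by the triangle inequality and then use Pinsker's inequality. This gives the bound $\mathrm{TV}(p_T,p_{\rm base})+\sqrt{\mathcal L_{\rm SE}/2}$. It is at least as strong as Case 3a when $\mathcal C\ge\frac14$, which includes the usual noise schedules. However, it does not yield Case 3a for small $\mathcal C$ (see Appendix C), nor the two bounds in $\mathcal L_{\rm WSM}$.

**Classical Tools.** The time-reversal formula is standard (Kelly, 1979). Our proof of Lemma 3.4 is the logarithmic norm argument of Dahlquist and Lozinskii, carried out in $\ell^1$ (see Söderlind, 2006). For perturbation bounds on Markov chains, see Zeifman et al. (2019). The initialization estimate is a Doeblin minorization, or equivalently the bound of total variation by separation distance (Levin and Peres, 2017, Chapter 6). Kan et al. remark that strong stationary times give the same estimate for the uniform rate. Everything we need from these sources is proved below.

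## B Proof of Main Results

### B.1 Proof of Lemma 3.4

*Time reversal.* At every $t\in(0,T)$ where (1) holds,

$$p_t(\mathbf x)\,s_t(\mathbf x)_{\mathbf y}\,Q_t(\mathbf y,\mathbf x)=p_t(\mathbf y)\,Q_t(\mathbf y,\mathbf x)\qquad(\mathbf x\ne\mathbf y).\tag{5}$$

This is immediate if $p_t(\mathbf x)>0$. Otherwise $t$ minimizes $\tau\mapsto p_\tau(\mathbf x)$, so $0=\frac d{dt}p_t(\mathbf x)=\sum_{\mathbf y\ne\mathbf x}p_t(\mathbf y)Q_t(\mathbf y,\mathbf x)$, and both sides of (5) vanish. By (5), replacing $Q_t$ with $Q^\leftarrow_t$ exchanges the inflow and outflow of $p_t$ at each state. Hence $-\frac{dp_t}{dt}=(Q^\leftarrow_t)^\top p_t$.

*One time step.* Put $\lambda_t=p_t-\tilde p_t$. By the last equation and (3), for almost every fixed $t$ and $h\downarrow0$,

$$\lambda_{t-h}=(I+h\tilde Q^\leftarrow_t)^\top\lambda_t+h\,(Q^\leftarrow_t-\tilde Q^\leftarrow_t)^\top p_t+o(h).$$

Apply the triangle inequality $\|A^\top v\|_1\le\sum_{\mathbf x}|v(\mathbf x)|\,\|A(\mathbf x,\cdot)\|_1$ to both terms. For small $h$, the matrix $I+h\tilde Q^\leftarrow_t$ is stochastic, so its rows have norm $1$. Each row of $Q^\leftarrow_t-\tilde Q^\leftarrow_t$ sums to zero, so its norm is at most twice that of its off-diagonal part. Therefore

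$$\|\lambda_{t-h}\|_1\le\|\lambda_t\|_1+2h\sum_{\mathbf x}\sum_{\mathbf y\ne\mathbf x}p_t(\mathbf x)\,Q_t(\mathbf y,\mathbf x)\,\big|s_t(\mathbf x)_{\mathbf y}-\tilde s_t(\mathbf x)_{\mathbf y}\big|+o(h).$$

The function $t\mapsto\frac12\|\lambda_t\|_1$ is continuous on $[0,T]$ and locally absolutely continuous on $(0,T)$. The last display shows that minus its derivative is at most the double sum, almost everywhere. Integrate over $[a,b]\subset(\delta,T)$, and let $a\downarrow\delta$ and $b\uparrow T$. ∎

### B.2 Proof of Theorem 3.1

Subtracting a constant from $\psi$ does not change $\mathbb E_p\psi-\mathbb E_q\psi$. Subtracting the midpoint of its range gives

$$\gamma_\Psi(p,q)\le C_\Psi\|p-q\|_1=2C_\Psi\,\mathrm{TV}(p,q).\tag{6}$$

By Lemma 3.4 with $\delta=0$, it remains to show that $\int|s-\tilde s|\,d\nu\le\sqrt{2\mathcal C\mathcal L}$ and $\mathrm{TV}(p_T,p_{\rm base})\le\mathcal I$. We may assume $\mathcal L<\infty$.

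**Case 3b (General rate, $\mathcal L_{\rm WSM}$).** By definition, $\int d\nu=\int_0^T\mathbb E_{p_t}[\mu^{\rm in}_t]\,dt=\mathcal C$. Cauchy–Schwarz gives

$$\Big(\int|s-\tilde s|\,d\nu\Big)^2\le\int d\nu\cdot\int(s-\tilde s)^2\,d\nu=2\,\mathcal C\,\mathcal L_{\rm WSM}.$$

**Case 3a (General rate, $\mathcal L_{\rm SE}$).** By (5), $\int s\,d\nu=\int_0^T\mathbb E_{p_t}[\mu^{\rm out}_t]\,dt=\mathcal C$. Since $\mathcal L_{\rm SE}$ and $\mathcal L_3$ are finite, $s$ and $\tilde s$ are $\nu$-almost everywhere either both zero or both positive. Points of the first kind contribute to none of the integrals, so we discard them and write $\tilde s=(1+u)s$ with $u>-1$. For every such $u$,

$$\frac{u^2}2\le u-\log(1+u)+\frac{u^3}3.\tag{7}$$

Indeed, the right side minus the left vanishes at $0$, and its derivative $u^3/(1+u)$ has the sign of $u$.

The integrands of $\mathcal L_{\rm SE}$ and $\mathcal L_3$ are $s\,(u-\log(1+u))$ and $s|u|^3$. Cauchy–Schwarz and (7) therefore give

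$$\Big(\int|s-\tilde s|\,d\nu\Big)^2\le\int s\,d\nu\cdot\int su^2\,d\nu\le2\,\mathcal C\,\Big(\mathcal L_{\rm SE}+\frac13\mathcal L_3\Big).$$

**Cases 1 and 2 (Masked and uniform rates).** We specialize Case 3. Under the masked rate, only unmasked tokens jump, so $\mu^{\rm out}_t\le d\beta(t)$ and $\mu^{\rm out}_t(\mathbf m)=0$. Under the uniform rate, $\mu^{\rm out}_t=\mu^{\rm in}_t=d\beta(t)(1-1/S)\le d\beta(t)$. This gives the stated coefficients $\mathcal C$.

For the initialization error, let $\rho_t=\exp(-\int_0^t\beta)$. The transition matrix of one token is

$$P_t=\rho_tI+(1-\rho_t)\,\mathbf 1\pi^\top,\tag{8}$$

because $P_0=I$ and $\frac{d}{dt}P_t=\beta(t)\rho_t(\mathbf 1\pi^\top-I)=P_tQ^{\rm tok}_t$. Keeping only the second term of (8) in each coordinate,

$$p_T(\mathbf y)=\sum_{\mathbf x}p_0(\mathbf x)\prod_{i=1}^dP_T(x^i,y^i)\ge(1-\rho_T)^d\,p_{\rm base}(\mathbf y).$$

Hence, for both rates,

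$$\mathrm{TV}(p_T,p_{\rm base})=\sum_{\mathbf y}\big(p_{\rm base}(\mathbf y)-p_T(\mathbf y)\big)_+\le1-(1-\rho_T)^d\le d\rho_T=de^{-\|\beta\|_1}.\qquad∎$$

### B.3 Proof of Corollary 3.5

Use (6), the triangle inequality through $p_\delta$, and Lemma 3.4. Then apply the estimates of Appendix B.2 with $\nu$ restricted to $\{t\ge\delta\}$. This restriction can only decrease $\int d\nu$ and $\int s\,d\nu$.

For the last claim, keep only the first term of (8) in each coordinate. This gives $p_\delta\ge\rho_\delta^d\,p_0$, so $\mathrm{TV}(p_0,p_\delta)\le1-\rho_\delta^d\le d\int_0^\delta\beta(t)\,dt$. ∎

## C Sharpness of the Constants

This section proves Remark 3.3 and is not needed for Theorem 3.1.

Take $\mathcal X=\{1,2\}$ and $T=1$, with $Q_t(1,2)=\varepsilon$ and $Q_t(2,1)=0$. Let $p_{\rm data}=(\frac12,\frac12)$, $p_{\rm base}=p_T$, and $\tilde s=(1+u)s$ for a constant $u\in(0,\frac12]$. In Case 3a,

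$$\mathcal I=0,\qquad\mathcal C=p_T(2)-\tfrac12=\tfrac12(1-e^{-\varepsilon}),\qquad\mathcal L_{\rm SE}=\mathcal C\,\big(u-\log(1+u)\big),\qquad\mathcal L_3=\mathcal Cu^3.$$

Equation (3) reads $\frac d{dt}\log\tilde p_t(2)=(1+u)\frac d{dt}\log p_t(2)$, so $\tilde p_0(2)=\frac12(1+2\mathcal C)^{-u}$. Thus $\mathrm{TV}(p_0,\tilde p_0)=u\,\mathcal C+O(\mathcal C^2)$ as $\varepsilon\downarrow0$.

Suppose that $\mathrm{TV}(p_0,\tilde p_0)\le\mathcal I+\sqrt{A\,\mathcal C\,(\mathcal L_{\rm SE}+\kappa\mathcal L_3)}$ always holds, for some constants $A$ and $\kappa$. Dividing by $\mathcal C$, squaring, and letting $\varepsilon\downarrow0$ gives

$$u^2\le A\big(u-\log(1+u)+\kappa u^3\big)=A\Big(\frac{u^2}2+\big(\kappa-\tfrac13\big)u^3+O(u^4)\Big).$$

Letting $u\downarrow0$ forces $A\ge2$, and forces $\kappa\ge\frac13$ when $A=2$. ∎

For fixed $u$ in this example, the bound (4) has the correct order $\mathcal C$, whereas the Pinsker bound $\sqrt{\mathcal L_{\rm SE}/2}$ has order $\sqrt{\mathcal C}$.
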